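# Tensor train truncation with a certified $L^\infty$ error and quasi-optimality in the Haagerup norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Truncation by singular value decompositions controls the Euclidean norm of the error. We construct a truncation which controls the maximum norm directly. Given a tensor train of order $d$ with rational data on a finite grid, a rank $s$ and $\delta>0$, a deterministic polynomial-time algorithm returns an approximation of rank at most $s$ and a guaranteed bound for its maximum error. For every $r\le s$, this bound is at most $(1+\delta)\Lambda_d\frac{s+1}{s+1-r}$ times the best error at rank $r$ in the Haagerup tensor norm. Here $\Lambda_d\le\sqrt{d-1}$ and $\Lambda_d=d^{o(1)}$. No smoothness is assumed, and the factor depends neither on the grid nor on the input ranks. The same holds for matrices in tensor train format and their spectral norm. The Haagerup norm is stronger than the maximum norm. Relative to the maximum norm itself, a polynomial-time certificate within a factor $2^{d^{1-\gamma}}$, for fixed $\gamma>0$, would imply P = NP.

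**AMS Subject Classifications:** 15A69, 65F55, 46L07, 93B11, 90C25
**Key words:** tensor truncation, TT format, maximum norm, Haagerup norm, balanced truncation, partial fidelity

## 1 Introduction

A computation in the tensor train (TT) format alternates between operations which increase the ranks and truncations which reduce them. The usual truncation, based on singular value decompositions (SVD), has three virtues. Its cost is polynomial, it reports an error bound, and this bound is within a factor $\sqrt{d-1}$ of the best possible error (cf. Oseledets [11], Grasedyck [6]). All this concerns the Euclidean norm. If the tensor stands for a function which is to be evaluated at points, one wants the same properties with a bound for the maximum norm.

This problem is the subject of Hackbusch [8]. He shows that the SVD truncation error inherits the Sobolev smoothness of the function, and deduces a pointwise estimate from the Gagliardo–Nirenberg inequality. The argument needs derivatives of order $m>d/2$, and the estimate contains a semi-norm which is usually unknown. For large $d$ the SVD truncation can in fact fail. In §2.3 its maximum error for a trigonometric polynomial is at least $1/2$, although an exponentially small error is possible.

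Other approaches give part of what is wanted. The maximum norm estimates for cross interpolation by Savostyanov [18] and Osinsky [12] require suitably chosen submatrices of exponentially large unfoldings. Budzinskiy [2] proves the existence of entrywise approximations by random embeddings. His estimate is relative to a factorisation quasinorm of the tensor, not to its best approximation error, and the algorithm in his experiments is heuristic. Parker, Cao and Zaletel [13] use ideas from control theory to compress the special class of local matrix product operators.

The aim of this paper is a truncation of arbitrary tensor trains which has polynomial cost, certifies the maximum error, and is quasi-optimal. Quasi-optimality of the certificate cannot refer to the maximum norm itself unless P = NP (§2.4). We measure it in the Haagerup norm (§2.1), which lies between the maximum norm and the projective tensor norm and is submultiplicative under pointwise products. The result is Theorem 2.1. In particular, if some tensor of rank $r$ has Haagerup distance $\varepsilon$ from the input, the algorithm finds a tensor of rank at most $2r$ with maximum error at most $2\Lambda_d\,\varepsilon$. Up to this factor, it attains both the estimate of [8] on $\mathbb R^d$ and every estimate obtained by dropping terms from an absolutely convergent separable expansion. It needs no knowledge of the smoothness or of the expansion.

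The truncation step (§3) is balanced truncation with Lyapunov inequalities in place of equations. This device is known for uncertain systems (Beck, Doyle and Glover [1]), time-varying systems [9, 17], parameter-varying systems [5] and switched systems [15]. It leaves two difficulties.

First, the inequalities have many solutions, and the quality of the truncation depends on the one chosen. In [1], good reduced models are characterised by solutions satisfying a nonconvex rank condition. We show in §4 that a provably good solution is found by a *convex* problem: one minimises the harmonic mean of the leading singular values as a function of the inverse Gramians. The convexity rests on Uhlmann's theorem on partial fidelities [20]. For time-invariant transfer functions, a different convex relaxation with a suboptimality bound is due to Megretski [10].

Second, the classical error bounds add up discarded singular values. We bound the error by $d^{o(1)}$ times a single threshold (§3.4).

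The cost is analysed in §5. The analysis uses the ellipsoid method, and we make no claim about practical speed. The results concern the TT format; general dimension trees are not treated.

## 2 $L^\infty$ estimates

### 2.1 The Haagerup Norm

Let $d\ge2$ and $\mathbf V=\bigotimes_{j=1}^dV_j$. We treat two cases together.

- In the *function case*, $V_j$ consists of the complex functions on a set $\Omega_j$ of $n_j$ points, regarded as diagonal matrices.
- In the *matrix case*, $V_j=\mathbb C^{n_j\times n_j}$.

We write $\|\cdot\|_\infty$ for the spectral norm on $\mathbf V$. In the function case this is the maximum norm on $\Omega_1\times\dots\times\Omega_d$.

A *core* $A_j$ is an $R_{j-1}\times R_j$ matrix with entries in $V_j$. Its spectral norm $\|A_j\|$ and its adjoint $A_j^*$ are those of the corresponding block matrix. A scalar matrix $T$ acts on cores as $T\otimes I$. A TT representation is
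$$\mathbf v=A_1\odot A_2\odot\dots\odot A_d\qquad(R_0=R_d=1),$$
where $\odot$ is the matrix product with entries multiplied by $\otimes$. In the function case this means $\mathbf v(x)=A_1(x_1)\cdots A_d(x_d)$, and $\|A_j\|=\max_x\|A_j(x)\|_2$. We call $j=1,\dots,d-1$ the *cuts*. For $\mathbf r\in\mathbb N_0^{d-1}$, let $\mathcal T_{\mathbf r}$ be the set of tensors having a representation with $R_j\le r_j$ at all cuts.

The Haagerup norm is
$$\|\mathbf v\|_h:=\inf\Big\{\prod\nolimits_{j=1}^d\|A_j\|:\ \mathbf v=A_1\odot\dots\odot A_d\Big\}.\tag{2.1}$$
For functions this is the quantity called $\gamma_2^{\rm TT}$ in [2].

A linear map $\Phi_j$ from $V_j$ into the bounded operators on a Hilbert space $\mathcal H$ is a *complete contraction* if its entrywise application does not increase the norm of any matrix over $V_j$. Such maps define a linear map $\Phi$ on $\mathbf V$ by $\Phi(v_1\otimes\dots\otimes v_d):=\Phi_1(v_1)\cdots\Phi_d(v_d)$. We use the following form of the theorem of Christensen–Sinclair and Paulsen–Smith ([3, 14]; cf. [16, Chapter 5]):
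$$\|\mathbf v\|_h=\sup\|\Phi(\mathbf v)\|,\tag{2.2}$$
where the supremum runs over all $\mathcal H$ and all complete contractions $\Phi_1,\dots,\Phi_d$.

In particular, $\|\cdot\|_h$ is a norm. From (2.1) and the triangle inequality,
$$\|\mathbf v\|_\infty\le\|\mathbf v\|_h\le\sum_\nu\prod_j\|v_{\nu,j}\|_\infty\qquad\text{whenever }\mathbf v=\sum_\nu\bigotimes_jv_{\nu,j}.\tag{2.3}$$
The Hadamard or matrix product of tensors with cores $A_j$ and $B_j$ has the cores $(A_j\otimes I)(I\otimes B_j)$, where the identities act on the rank indices. Hence $\|\mathbf u\mathbf v\|_h\le\|\mathbf u\|_h\|\mathbf v\|_h$, and error bounds in this norm can be carried through sums and products.

### 2.2 Application to Tensor Truncation

For $\mathbf r\le\mathbf s$ (entrywise) set
$$E_{\mathbf r}(\mathbf v):=\inf_{\mathbf u\in\mathcal T_{\mathbf r}}\|\mathbf v-\mathbf u\|_h,\qquad\kappa(\mathbf r,\mathbf s):=\max_j\frac{s_j+1}{s_j+1-r_j}.$$
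Let $\Lambda_2:=1$ and, for $d\ge3$,
$$\Lambda_d:=\min\Big\{\sqrt{d-1},\ \ 24\,(\ln d)\exp\sqrt{2\ln d\,\ln(2\ln^2d)}\Big\}.\tag{2.4}$$
The second term is the smaller one only for very large $d$. It shows that $\Lambda_d$ grows more slowly than any positive power of $d$.

In §4.3 we define a number $\mu_{\mathbf s}(\mathbf v)\ge0$ by a convex optimisation problem. It plays the role of the first discarded singular value.

**Theorem 2.1** *Let $\mathbf v\in\mathbf V$, $\mathbf s\in\mathbb N_0^{d-1}$ and $0<\delta\le1$.*

*(a) For all $\mathbf r\le\mathbf s$ we have $\mu_{\mathbf s}(\mathbf v)\le\kappa(\mathbf r,\mathbf s)E_{\mathbf r}(\mathbf v)$.*

*(b) The truncation constructed in §§3–4 yields $\mathbf w\in\mathcal T_{\mathbf s}$ and a number $\eta$ with $\|\mathbf v-\mathbf w\|_h\le\eta\le(1+\delta)\Lambda_d\,\mu_{\mathbf s}(\mathbf v)$. Consequently,*
$$\|\mathbf v-\mathbf w\|_\infty\le\|\mathbf v-\mathbf w\|_h\le\eta\le(1+\delta)\,\Lambda_d\min_{\mathbf r\le\mathbf s}\kappa(\mathbf r,\mathbf s)\,E_{\mathbf r}(\mathbf v).\tag{2.5}$$

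*(c) If $\mathbf v$ is given by cores with rational real and imaginary parts, then $\eta$ and the cores of a tensor $\mathbf w$ with these properties can be computed deterministically in time polynomial in the input length and $\log(1/\delta)$.*

From now on a scalar rank means the same rank at every cut. For $s=r$ the factor in (2.5) is $(1+\delta)(r+1)\Lambda_d$. For $s=2r$ and $\delta=1/(2r+1)$ we obtain
$$\|\mathbf v-\mathbf w\|_\infty\le\eta\le2\Lambda_d\,E_r(\mathbf v).\tag{2.6}$$

### 2.3 Examples

*Smooth functions.* Let $m>d/2$ and $g\in H^m(\mathbb R^d)$, and put $|g|_m^2=\sum_j\|\partial_j^mg\|_{L^2}^2$. Plane waves are elementary tensors of Haagerup norm one. Hence the restriction of $g$ to any finite product grid satisfies, for all $\alpha,\beta>0$,
$$\|g\|_h\le(2\pi)^{-d/2}\|\hat g\|_{L^1}\le(2\pi)^{-d/2}\Big(\int\frac{d\xi}{\beta^2+\alpha^2\sum_j\xi_j^{2m}}\Big)^{1/2}\big(\alpha^2|g|_m^2+\beta^2\|g\|_{L^2}^2\big)^{1/2}.$$
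Minimising this expression over $\alpha,\beta$ gives the Gagliardo–Nirenberg constant $c_m$ of [8, §§5.5–5.6]. Now take $g=f-\tilde f$, where $f\in H^m(\mathbb R^d)$ and $\tilde f$ is its hierarchical SVD truncation to TT rank $r$. Then $|g|_m\le2|f|_m$ by [8, Lemma 4.1], and so
$$E_r(f)\le c_m\,(2|f|_m)^{\frac d{2m}}\,\|f-\tilde f\|_{L^2}^{1-\frac d{2m}}.$$
The right-hand side is the bound of [8, Theorem 2.1a]. The computed number $\eta$ in (2.6) is therefore at most $2\Lambda_d$ times that bound, for all admissible $m$ at once.

*Summable expansions.* Let $\mathbf v=\sum_\nu c_\nu\bigotimes_jv_{\nu,j}$ with $\|v_{\nu,j}\|_\infty\le1$ and $c\in\ell^p$, $0<p<1$. Expansions of this kind, with $\|c\|_{\ell^p}$ bounded independently of $d$, arise for parametric differential equations (cf. [4]). Keeping the $r$ largest coefficients leaves a tail of $\ell^1$ norm at most $(r+1)^{1-1/p}\|c\|_{\ell^p}$. By (2.3) and (2.6), truncation to rank $2r$ gives
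$$\|\mathbf v-\mathbf w\|_\infty\le2\Lambda_d\,(r+1)^{1-1/p}\,\|c\|_{\ell^p}.$$

*Failure of the SVD.* Let $s\ge1$. On the uniform periodic grid with $n>2s+2$ points per direction, consider
$$f(x)=\prod_{j=1}^d\cos x_j+2^{2-d/2}\sum_{k=2}^{s+1}\cos kx_1\cos kx_2 .$$
For the normalised counting measure, the first matricisation has the $s$-fold singular value $2^{1-d/2}$ and the simple singular value $2^{-d/2}$. The latter belongs to $\cos x_1$. The truncation of [8] and the left-to-right TT-SVD both project the first variable onto the $s$ dominant singular vectors. Their error $e$ therefore satisfies
$$\frac1n\sum_{x_1}e(x_1,0,\dots,0)\cos x_1=\frac12,$$
so $\|e\|_\infty\ge\frac12$. In contrast, $E_1(f)\le s\,2^{2-d/2}$. At the same rank $s$, (2.5) gives a maximum error of at most $(1+\delta)\sqrt{d-1}\,(s+1)\,2^{2-d/2}$.

### 2.4 Comparison with the Best $L^\infty$ Approximation

The Haagerup norm can be much larger than the maximum norm. Part (a) below turns (2.5) into an estimate by the best maximum norm error, with a factor independent of the grid but exponential in $d$. Part (b) shows that no polynomial-time certificate can do substantially better unless P = NP. Its proof follows the pattern of Tsitsiklis and Blondel [19].

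**Proposition 2.2** *Consider the function case.*

*(a) If $\mathbf v\in\mathcal T_{\mathbf R}$, then $E_{\mathbf r}(\mathbf v)\le\prod_{j=1}^{d-1}(R_j+r_j)^{1/2}\,\inf_{\mathbf u\in\mathcal T_{\mathbf r}}\|\mathbf v-\mathbf u\|_\infty$.*

*(b) Fix $s\in\mathbb N_0$ and $0<\gamma<1$. Suppose that a polynomial-time algorithm returns, for every rational tensor train $\mathbf v$, some $\mathbf w\in\mathcal T_s$ and $\eta$ with $\|\mathbf v-\mathbf w\|_\infty\le\eta\le2^{d^{1-\gamma}}\|\mathbf v\|_\infty$. Then P = NP.*

**Proof.** (a) Take a minimal representation (cf. §4.1) of $\mathbf e=\mathbf v-\mathbf u\neq0$, with cores $A_j$ and ranks $q_j\le R_j+r_j$. On row vectors $c\in\mathbb C^{q_j}$,
$$|c|_j:=\max_x|c\,A_{j+1}(x_{j+1})\cdots A_d(x_d)|$$
is a norm, and $|cA_j(x)|_j\le|c|_{j-1}$. John's theorem gives Hilbert norms between $|\cdot|_j$ and $\sqrt{q_j}\,|\cdot|_j$. In bases orthonormal for these norms, $\|A_1\|\le\sqrt{q_1}\|\mathbf e\|_\infty$ and $\|A_j\|\le\sqrt{q_j}$ for $j\ge2$, where $q_d=1$. Now use (2.1).

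(b) Given a 3-SAT formula with $n$ variables and $m$ clauses, let $g$ on $\{0,1\}^n$ be the fraction of satisfied clauses. The indicator of the violation of a clause is an elementary tensor, so $g$ has rank at most $m+1$. Put $q=(mn)^{\lceil3/\gamma\rceil}$ and $\mathbf v=I_{s+1}\otimes g^{\otimes q}$, where the identity matrix is a function of the first two variables. Then $d=qn+2$.

If the formula is satisfiable, one slice of $\mathbf v-\mathbf w$ is $I_{s+1}-W$ with $W$ singular. This matrix has the eigenvalue $1$, so $\eta\ge1/(s+1)$. Otherwise $\eta\le2^{d^{1-\gamma}}e^{-q/m}$. For large formulas, $d^{1-\gamma}\le3nq/(mn)^3\le q/(2m)$, and hence $\eta<1/(s+1)$. Thus $\eta$ decides satisfiability. ∎

## 3 Truncation of Balanced Representations

### 3.1 Admissible Pairs and Balanced Bases

Fix a representation $\mathbf v=A_1\odot\dots\odot A_d$. An *admissible pair* $(X,Y)$ consists of positive definite matrices $X_j,Y_j\in\mathbb C^{R_j\times R_j}$, $1\le j\le d-1$, such that, with $X_0=Y_d=1$,
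$$A_jX_jA_j^*\le X_{j-1}\quad(1\le j\le d-1),\qquad A_j^*Y_{j-1}A_j\le Y_j\quad(2\le j\le d).\tag{3.1}$$
In the function case, $X_j$ describes an ellipsoid containing all rows $A_1(x_1)\cdots A_j(x_j)$. Likewise, $Y_j$ describes an ellipsoid containing all columns $A_{j+1}(x_{j+1})\cdots A_d(x_d)$.

Admissible pairs always exist. If $c>0$ and $c\|A_j\|^2\le\frac12$ for all $j$, one may take
$$X_j^0=c^jI,\qquad Y_j^0=c^{d-j}I.\tag{3.2}$$

The *singular values* $\sigma^{(j)}_1\ge\sigma^{(j)}_2\ge\dots$ of the pair are the eigenvalues of $(X_jY_j)^{-1/2}$. A change of bases
$$A_j\mapsto T_{j-1}^{-1}A_jT_j,\qquad X_j\mapsto T_j^{-1}X_jT_j^{-*},\qquad Y_j\mapsto T_j^*Y_jT_j\qquad(T_0=T_d=1)\tag{3.3}$$
preserves $\mathbf v$, admissibility and the singular values.

Let $\Sigma_j=\operatorname{diag}(\sigma_k^{(j)})$, and write $X_j^{1/2}Y_jX_j^{1/2}=U_j\Sigma_j^{-2}U_j^*$ with $U_j$ unitary. The choice $T_j=X_j^{1/2}U_j\Sigma_j^{1/2}$ transforms both $X_j$ and $Y_j$ into $\Sigma_j^{-1}$. We then call the representation *balanced*. With $\Sigma_0=\Sigma_d=1$, condition (3.1) becomes
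$$\|\Sigma_{j-1}^{1/2}A_j\Sigma_j^{-1/2}\|\le1\quad(1\le j\le d-1),\tag{3.4a}$$
$$\|\Sigma_{j-1}^{-1/2}A_j\Sigma_j^{1/2}\|\le1\quad(2\le j\le d).\tag{3.4b}$$

### 3.2 Truncation

In a balanced representation, let $\Pi_j$ be the coordinate projection onto the indices kept at the cut $j$, and put $\Pi_j^\perp=I-\Pi_j$. The truncated tensor is
$$\mathbf w=A_1\Pi_1\odot A_2\Pi_2\odot\dots\odot A_{d-1}\Pi_{d-1}\odot A_d .$$
Its cores are obtained by deleting rows and columns, which preserves (3.4). Hence the truncated representation is again balanced, and its singular values are the retained ones.

### 3.3 General Estimate

**Lemma 3.1** *If all singular values removed at the cut $j$ are at most $\tau_j$, then $\|\mathbf v-\mathbf w\|_h\le\big(\sum_j\tau_j^2\big)^{1/2}$.*

**Proof.** We use (2.2). Fix complete contractions $\Phi_j$ and unit vectors $\xi,\psi\in\mathcal H$. The operators $\hat A_j:=\Phi_j(A_j):\mathcal H^{R_j}\to\mathcal H^{R_{j-1}}$ again satisfy (3.4). Define vectors in $\mathcal H^{R_j}$ by
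$$a_1=\hat A_1^*\xi,\qquad a_{j+1}=\hat A_{j+1}^*\Pi_ja_j,\qquad b_j=\hat A_{j+1}\cdots\hat A_d\,\psi .$$
Inserting the projections one after another from the left gives
$$\langle\xi,\Phi(\mathbf v-\mathbf w)\psi\rangle=\sum_{j=1}^{d-1}\langle\Pi_j^\perp a_j,\Pi_j^\perp b_j\rangle .$$
By (3.4a), $|\Sigma_1^{-1/2}a_1|\le1$ and, for $j\le d-2$,
$$|\Sigma_{j+1}^{-1/2}a_{j+1}|^2\le|\Sigma_j^{-1/2}\Pi_ja_j|^2=|\Sigma_j^{-1/2}a_j|^2-|\Sigma_j^{-1/2}\Pi_j^\perp a_j|^2 .$$
Therefore $\sum_j|\Sigma_j^{-1/2}\Pi_j^\perp a_j|^2\le1$, and the Cauchy–Schwarz inequality yields
$$|\langle\xi,\Phi(\mathbf v-\mathbf w)\psi\rangle|^2\le\sum_jt_j,\qquad t_j:=|\Sigma_j^{1/2}\Pi_j^\perp b_j|^2.\tag{3.5}$$
By (3.4b),
$$|\Sigma_j^{-1/2}b_j|\le1.\tag{3.6}$$
Hence $t_j\le\tau_j^2$. ∎

### 3.4 Estimate for Large $d$

With a common threshold $\tau$, Lemma 3.1 gives the error bound $\sqrt{d-1}\,\tau$. This can be improved when the truncated cuts are interspersed with cuts that carry only large singular values. Throughout the next lemma, $d\ge3$ and $K:=2\ln^2d$, so that $K>2$.

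**Lemma 3.2** *Let $\tau>0$, and let $M\ge2$ be an integer. In a balanced representation, let $J_0$ be a set of cuts at which all singular values are at least $K\tau$. Let $J$ be a set of other cuts, such that every interval of cuts disjoint from $J_0$ contains at most $M-1$ elements of $J$. Removing all singular values $\le\tau$ at the cuts in $J$ causes an error*
$$\|\mathbf v-\mathbf w\|_h\le6\sqrt{MK}\,\tau .$$

**Proof.** We estimate the sum in (3.5), in which only $j\in J$ contributes.

1) *A monotone quantity.* Define the diagonal matrices
$$S_j=\Sigma_j/(K\tau),\qquad W_j=(I+S_j^2)^{-1/2},\qquad\rho_j=S_jW_j,$$
and the vectors $\beta_j=W_j^{1/2}b_j$. Since $W_j\le S_j^{-1}$, (3.6) gives $|\beta_j|^2\le K\tau$.

For $2\le j\le d-1$, (3.4) says that $A_jS_j^{\pm1}A_j^*\le S_{j-1}^{\pm1}$. The same inequality then holds for $S+S^{-1}$. Consequently, $\|G_{j-1}^{1/2}\hat A_jG_j^{-1/2}\|\le1$ for both families
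$$G=S^{-1}=W\rho^{-1}\qquad\text{and}\qquad G=(S+S^{-1})^{-1}=W\rho .$$

For cuts $j<k$ put $B=W_j^{1/2}\hat A_{j+1}\cdots\hat A_kW_k^{-1/2}$, so that $\beta_j=B\beta_k$. We have shown that $\|\rho_j^\zeta B\rho_k^{-\zeta}\|\le1$ for $\operatorname{Re}\zeta=\pm\frac12$. By the three lines theorem this holds for $|\operatorname{Re}\zeta|\le\frac12$. In particular $\|B\|\le1$, and
$$|\beta_1|^2\le|\beta_2|^2\le\dots\le|\beta_{d-1}|^2\le K\tau.\tag{3.7}$$

2) *A commutator estimate.* Let $\Delta=(|\beta_k|^2-|\beta_j|^2)^{1/2}$ and $f(\zeta)=\rho_j^\zeta B\rho_k^{-\zeta}\beta_k$. The map $z=\tan(\pi\zeta/2)$ takes the open strip conformally onto the unit disc. Expand $f=\sum_{n\ge0}f_nz^n$. Then $f_0=\beta_j$ and $\sum_n|f_n|^2\le|\beta_k|^2$, whence
$$|f-f_0|\le\Delta\,\frac{|z|}{\sqrt{1-|z|^2}}.$$
For $\zeta=iy/2$ with $y$ real, $z=i\tanh(\pi y/4)$. Multiplying by the unitary matrix $\rho_j^{-iy/2}$, we get
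$$\big|B\rho_k^{-iy/2}\beta_k-\rho_j^{-iy/2}\beta_j\big|\le\Delta\sinh(\pi|y|/4).\tag{3.8}$$

By Mellin inversion,
$$g(\rho):=\sqrt{K\rho}\,e^{-\sqrt{K\rho}}=\frac1{2\pi}\int_{\mathbb R}\Gamma(1+iy)\,(K\rho)^{-iy/2}\,dy .$$
Using $|\Gamma(1+iy)|^2=\pi y/\sinh\pi y$, the bound $t/\sinh t\le(1+2t)e^{-t}$ and Jensen's inequality, we find
$$\frac1{2\pi}\int_{\mathbb R}|\Gamma(1+iy)|\sinh\frac{\pi|y|}4\,dy\le\frac1{2\pi^2}\int_0^\infty\sqrt{1+2t}\,e^{-t/4}\,dt\le\frac{12}{2\pi^2}<1 .$$
Integrating (3.8) and using $\|B\|\le1$ therefore gives
$$|g(\rho_j)\beta_j|\le|g(\rho_k)\beta_k|+\Delta.\tag{3.9}$$

3) *Summation.* Let $j\in J$, and let $k$ be the first cut of $J_0$ to the right of $j$, if there is one. At $k$ we have $\rho_k\ge I/\sqrt2$, so that $\sqrt{K\rho_k}\ge(\ln d)I$. Since $ue^{-u}\le e^{-u/2}$, it follows that $|g(\rho_k)\beta_k|^2\le K\tau/d$.

At a removed coordinate of the cut $j$, with singular value $\sigma\le\tau$, the diagonal entries satisfy $K\rho\le KS\le1$. Hence
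$$g(\rho)^2\,W\ge e^{-2}\frac{KS}{1+S^2}\ge\frac{\sigma}{2e^2\tau}.$$
Together with (3.9), this shows
$$t_j\le2e^2\tau\,|g(\rho_j)\beta_j|^2\le4e^2\tau\Big(\frac{K\tau}d+|\beta_k|^2-|\beta_j|^2\Big).$$
Each $k\in J_0$ occurs for at most $M-1$ indices $j$, all lying to the right of the preceding cut of $J_0$. By (3.7), the differences $|\beta_k|^2-|\beta_j|^2$ therefore sum to at most $(M-1)K\tau$. At most $M-1$ cuts of $J$ have no $k$ to their right, and for these $t_j\le\tau^2$. Altogether,
$$\sum_jt_j\le4e^2MK\tau^2+M\tau^2\le36MK\tau^2.\qquad∎$$

**Lemma 3.3** *For every $d\ge2$ there are weights $\omega_j\ge1$, depending only on $d$, with the following property. Removing all singular values $\le\omega_j\tau$ at every cut $j$ of a balanced representation causes an error $\|\mathbf v-\mathbf w\|_h\le\Lambda_d\tau$.*

**Proof.** The choice $\omega_j=1$ gives the factor $\sqrt{d-1}$ by Lemma 3.1.

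For the second term of (2.4), put $L=\sqrt{2\ln d\,\ln K}$ and choose an integer $M$ with $e^L\le M\le2e^L$. Let $\nu(j)$ be the largest $\nu$ such that $M^\nu$ divides $j$, and set $\omega_j=K^{\nu(j)}$. The largest value $\nu^*$ of $\nu(j)$ is at most $(\ln d)/L$, so $K^{\nu^*}\le e^{L/2}$.

Perform the truncation in stages $\nu=\nu^*,\dots,0$, where stage $\nu$ treats $J=\{j:\nu(j)=\nu\}$. At that time all singular values at the cuts $J_0=\{j:\nu(j)>\nu\}$ exceed $K^{\nu+1}\tau$. Lemma 3.2 thus applies with $K^\nu\tau$ in place of $\tau$. (If a rank drops to zero, the later stages cause no error.) The total error is at most
$$6\sqrt{MK}\sum_{\nu=0}^{\nu^*}K^\nu\tau\le12\sqrt{MK}\,K^{\nu^*}\tau\le24\,(\ln d)\,e^L\,\tau.\qquad∎$$

## 4 Choice of the Admissible Pair

It remains to find a pair with few large singular values. We first show that every good approximation of $\mathbf v$ gives rise to such a pair. We then show how to find a comparable pair without knowing the approximation.

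### 4.1 Minimal Representations

Let $\mathbf v\ne0$. A representation is *minimal* if at every cut the entries of the row $\ell_j=A_1\odot\dots\odot A_j$ are linearly independent, and so are those of the column $A_{j+1}\odot\dots\odot A_d$. The entries of $\ell_j$ then form a basis of the range of the $j$-th matricisation of $\mathbf v$. Hence any two minimal representations differ by a change of bases (3.3).

The next lemma has a counterpart for switched systems in [15, Theorem 3].

**Lemma 4.1** *Let some representation of $\mathbf v\neq0$ have an admissible pair with singular values $\sigma_k^{(j)}$. Then every minimal representation has an admissible pair whose $k$-th singular value at the cut $j$ is at most $\sigma_k^{(j)}$.*

**Proof.** By (3.3) we may assume $X_j=I$. With $Q_j=Y_j^{-1}$, condition (3.1) reads
$$\|A_j\|\le1\quad(j\le d-1),\qquad A_jQ_jA_j^*\le Q_{j-1}\quad(j\ge2).$$
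The squared singular values are the eigenvalues of $Q_j$.

Let $N_j=\{c\in\mathbb C^{R_j}:\ell_jc=0\}$, and let $U_j$ be an isometry onto $N_j^\perp$. Put $U_0=U_d=1$ and $\ell_0=1$. Then $\ell_j=\ell_jU_jU_j^*$, and $\ell_jU_j$ has independent entries. By induction, the cores $A_j'=U_{j-1}^*A_jU_j$ have the partial products $\ell_jU_j$, so they represent $\mathbf v$.

For $c\in N_j$ we have $0=(\ell_{j-1}U_{j-1})\odot(U_{j-1}^*A_jc)$, and independence gives $U_{j-1}^*A_jc=0$. Thus $A_j'U_j^*=U_{j-1}^*A_j$. With $Q_j'=U_j^*Q_jU_j$ it follows that
$$\|A_j'\|\le1\quad(j\le d-1),\qquad A_j'Q_j'A_j'^*=U_{j-1}^*A_jQ_jA_j^*U_{j-1}\le Q_{j-1}'\quad(j\ge2).$$
So $(I,Q'^{-1})$ is admissible for the new cores. By eigenvalue interlacing, the singular values have not increased.

Now apply the same argument to the adjoint cores in reverse order, which exchanges the roles of $X$ and $Y$. This makes the entries of the columns independent. The new rows are the previous rows multiplied by injective scalar matrices, so their entries remain independent. The resulting representation is minimal. ∎

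### 4.2 Pairs Generated by Approximations

The following lemma corresponds to the necessity part of the characterisation in [1].

**Lemma 4.2** *Let $\mathbf v\ne0$ and $\varepsilon>E_{\mathbf r}(\mathbf v)$. Every minimal representation of $\mathbf v$ has an admissible pair with $\sigma_k^{(j)}\le\varepsilon$ for all $j$ and all $k>r_j$.*

**Proof.** Choose $\mathbf u\in\mathcal T_{\mathbf r}$ and $0<\theta<1$ with $\|\mathbf v-\mathbf u\|_h<\varepsilon':=(1-\theta)\varepsilon$. By (2.1) and rescaling, $\mathbf v-\mathbf u$ has cores $C_j$ with $\|C_j\|\le1$ for $j<d$ and $\|C_d\|\le\varepsilon'$. The pair $(I,\varepsilon'^{-2}I)$ is admissible for these cores.

Let $B_j$ be cores of $\mathbf u$ with ranks at most $r_j$, and let $(X^B,Y^B)$ be any admissible pair for them. Then $\mathbf v$ has the cores
$$(C_1\ \ B_1),\qquad\begin{pmatrix}C_j&0\\0&B_j\end{pmatrix}\quad(1<j<d),\qquad\begin{pmatrix}C_d\\B_d\end{pmatrix},$$
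for which
$$X_j=(1-\theta)I\oplus\theta X_j^B,\qquad Y_j=(1-\theta)\varepsilon'^{-2}I\oplus\theta Y_j^B$$
is admissible. (If $\mathbf u=0$, omit the second blocks.) The singular values of the first block all equal $\varepsilon'/(1-\theta)=\varepsilon$. The second block contributes at most $r_j$ further values. Lemma 4.1 completes the proof. ∎

### 4.3 The Convex Problem

Let $X,Y\in\mathbb C^{R\times R}$ be positive definite, and let $\sigma_1\ge\dots\ge\sigma_R$ be the eigenvalues of $(XY)^{-1/2}$. For $1\le k\le R$ put
$$F_k(X,Y):=\frac1{\sigma_1}+\dots+\frac1{\sigma_k}.$$
This is the sum of the $k$ smallest singular values of $X^{1/2}Y^{1/2}$, a partial fidelity in the sense of Uhlmann. The next lemma is his result [20]. We include a short proof.

**Lemma 4.3** *We have*
$$F_k(X,Y)=\min\big\{\tfrac12\operatorname{tr}(U^*XU)+\tfrac12\operatorname{tr}(Z^*YZ):\ U,Z\in\mathbb C^{R\times k},\ U^*Z=I_k\big\}.$$
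*In particular, $F_k$ is jointly concave.*

**Proof.** Both sides are invariant under (3.3), so assume $X=Y=\Sigma^{-1}$. Taking the first $k$ unit vectors as the columns of $U$ and $Z$ gives the value $F_k$.

For general $U,Z$, write $\Sigma^{-1/2}U=U_0a$ and $\Sigma^{-1/2}Z=Z_0b$ with isometries $U_0,Z_0$ and $k\times k$ matrices $a,b$. The matrix $G=U_0^*\Sigma Z_0$ satisfies $a^*Gb=I$, and its $i$-th singular value is at most $\sigma_i$. With the trace norm $\|\cdot\|_1$,
$$F_k\le\|G^{-1}\|_1=\|ba^*\|_1\le\tfrac12\|a\|_F^2+\tfrac12\|b\|_F^2 .$$
The right-hand side is the expression to be minimised. ∎

If $\mathbf v\in\mathcal T_{\mathbf s}$, we set $\mu_{\mathbf s}(\mathbf v)=0$, $\mathbf w=\mathbf v$ and $\eta=0$. Otherwise take a minimal representation, with ranks $R_j$, and define
$$F(X,Y):=\min_{j:\,R_j>s_j}\frac{F_{s_j+1}(X_j,Y_j)}{s_j+1},\qquad\frac1{\mu_{\mathbf s}(\mathbf v)}:=\sup_{(X,Y)\text{ admissible}}F(X,Y).\tag{4.1}$$
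The constraints (3.1) are linear matrix inequalities, and $F$ is concave. Hence (4.1) is a convex problem. Its value does not depend on the minimal representation chosen, and it is finite because the admissible set is bounded (§5.1).

**Proof of Theorem 2.1a.** Let $\varepsilon>E_{\mathbf r}(\mathbf v)$ and take the pair from Lemma 4.2. At a cut with $R_j>s_j$, the terms $k=r_j+1,\dots,s_j+1$ of $F_{s_j+1}$ are each at least $1/\varepsilon$. Thus
$$F(X,Y)\ge\min_j\frac{s_j+1-r_j}{(s_j+1)\,\varepsilon}=\frac1{\kappa(\mathbf r,\mathbf s)\,\varepsilon}.$$
Let $\varepsilon$ decrease to $E_{\mathbf r}(\mathbf v)$. ∎

**Proof of Theorem 2.1b.** Choose an admissible pair and a number $\tau$ with
$$1/F(X,Y)\le\tau\le(1+\delta)\mu_{\mathbf s}(\mathbf v).$$
The largest term of $F_{s_j+1}$ is $1/\sigma^{(j)}_{s_j+1}$, and it is at least the mean of the terms. Hence $\sigma^{(j)}_{s_j+1}\le\tau$ whenever $R_j>s_j$.

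Balance the representation and truncate as in Lemma 3.3. Since $\omega_j\ge1$, at most $s_j$ indices remain at the cut $j$. The error is at most $\eta:=\Lambda_d\tau$. ∎

**Remark 4.4** *The factor $\kappa$ in Theorem 2.1a is attained for $d=2$ and all $r\le s$.*

Indeed, let $\mathbf v$ be the identity matrix of order $n=s+1$, regarded as a function of two variables. With unit vectors as cores, (3.1) says that the diagonal entries of $X_1$ and $Y_1$ are at most one. Lemma 4.3 gives $F\le1$, with equality at $X_1=Y_1=I$. So $\mu_s(\mathbf v)=1$. On the other hand, $\mathbf v$ is a sum of $n$ elementary Fourier terms of modulus $1/n$. Keeping $r$ of them shows that $E_r(\mathbf v)\le(n-r)/n=1/\kappa$.

## 5 Analysis of the Cost

This section proves Theorem 2.1c. The symbol $p$ stands for quantities bounded by a polynomial in the input length and $\log(1/\delta)$, not necessarily the same at each occurrence.

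### 5.1 The Admissible Set

Let $G_j$ be the Gram matrix of the entries of $\ell_j$ in the Frobenius scalar product. The $G_j$ are computed from the cores by the usual recursion and have bit length $p$. Gaussian elimination on $G_j$ selects a maximal independent set of entries. This gives $\ell_j=\ell_jE_jT_j$ with a selection matrix $E_j$ and a rational matrix $T_j$. We replace $A_j$ by $T_{j-1}A_jE_j$, where $T_0=E_d=1$, and then perform the corresponding sweep from the right. This detects $\mathbf v=0$ and otherwise produces a minimal representation in polynomial time. We may now assume $\mathbf v\notin\mathcal T_{\mathbf s}$.

Let $\mathcal C$ be the set of positive *semi*definite solutions of (3.1) for this representation. Iterating (3.1) gives $\ell_jX_j\ell_j^*\le I$. Taking the trace,
$$\lambda_{\min}(G_j)\operatorname{tr}X_j\le n_1\cdots n_j,$$
and an analogous inequality holds for $Y_j$. By minimality $G_j$ is positive definite, so $\mathcal C$ is bounded. This holds for arbitrary data.

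For rational data, $\lambda_{\min}(G_j)\ge2^{-p}$, and $\mathcal C$ lies in a ball of radius $2^p$. Take a rational $c\ge2^{-p}$ in (3.2). Then $\mathcal C$ contains a ball of radius $2^{-p}$ about $(X^0,Y^0)$, and $F(X^0,Y^0)=c^{d/2}$. The function $F$ extends continuously and concavely to $\mathcal C$, and
$$2^{-p}\le\mu_{\mathbf s}(\mathbf v)\le2^p.\tag{5.1}$$

### 5.2 Solution of the Convex Problem

We use the following result of Grötschel, Lovász and Schrijver [7, §4.3]. Let a convex body be given by an inscribed ball, an outer radius and a weak membership oracle. Then, for a rational linear function and $\epsilon>0$, one can compute a point within distance $\epsilon$ of the body which maximises the function up to $\epsilon$. The cost is polynomial in the dimension, the length of the data and $\log(1/\epsilon)$.

Apply this to the function $t$ on the body
$$\{(X,Y,t):\ (X,Y)\in\mathcal C,\ -1\le t\le F(X,Y)\},$$
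which contains a ball of radius $2^{-p}$ about $(X^0,Y^0,-\frac12)$. For rational points, the matrix inequalities can be tested exactly, and $F$ can be evaluated to any prescribed number of digits in polynomial time. This supplies the oracle.

Move the computed point by a fraction $2^{-p}$ towards the centre of the ball. If $\epsilon=2^{-p}$ was chosen small enough, the new point lies in the body at distance at least $2^{-p}$ from its boundary. In view of (5.1), we obtain a rational admissible pair with $2^{-p}I\le X_j,Y_j\le2^pI$, and a rational number $\tau_0=1/t$ with
$$1/F(X,Y)\le\tau_0\le(1+\delta)\mu_{\mathbf s}(\mathbf v).$$

### 5.3 Computation of the Truncation

Let $N=\sum_jR_j$. From approximations of the singular values we can choose a rational $\tau\in[\tau_0,(1+\delta)\tau_0]$ whose distance from all the numbers $\sigma_k^{(j)}/\omega_j$ is at least $\delta\tau_0/(8N)$. In the original bases, the truncation of Lemma 3.3 is
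$$A_1P_1\odot\dots\odot A_{d-1}P_{d-1}\odot A_d,\qquad P_j=X_j^{1/2}O_jX_j^{-1/2}.$$
Here $O_j$ is the orthogonal spectral projection of $X_j^{1/2}Y_jX_j^{1/2}$ for the eigenvalues below $(\omega_j\tau)^{-2}$. Its rank is at most $s_j$.

These eigenvalues are separated from the others by at least $2^{-p}$. Hence rank factorisations of the $P_j$, and with them cores of the required sizes and of norm at most $2^p$, can be computed to any prescribed number of digits in polynomial time.

By telescoping and (2.1), errors of size $\epsilon\le1$ in these cores change the tensor by at most $2^p\epsilon$ in the Haagerup norm. By (5.1), polynomially many digits make this change smaller than $\delta\tau$. We thus obtain $\mathbf w\in\mathcal T_{\mathbf s}$ and a rational $\eta$ with
$$\|\mathbf v-\mathbf w\|_h\le(1+\delta)\Lambda_d\tau\le\eta\le(1+\delta)^4\Lambda_d\,\mu_{\mathbf s}(\mathbf v).$$
Running the procedure with $\delta/15$ in place of $\delta$ proves Theorem 2.1c. ∎
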